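# Belief Revision from Truth-Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lexicographic revision is known to converge to the truth on data streams whose finitely many errors are eventually corrected. We prove a converse. We consider arbitrary deterministic agents that have this ability whichever properties turn out to be observable, and we assume no rationality postulates. On $n$ possible worlds, the least number of memory states of such an agent is $n!$. In every agent that attains this number the states are plausibility orders, the AGM and Darwiche–Pearl postulates hold, and repeating a datum produces exactly its lexicographic revision. Hence lexicographic revision is the only optimal agent that is insensitive to repetition. For atomless languages we prove a corresponding theorem, in which the optimal states are total preorders. It applies to every reliable qualitative revision policy. We also show that total preorders, combined by priority merge, form the unique smallest system of messages for passing on fallible evidence.

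*Keywords:* Belief Revision, Formal Learning Theory, Truth-tracking, Darwiche–Pearl Postulates, State Complexity

## Introduction

Theories of iterated belief revision usually make three commitments. An agent ranks the possible worlds by plausibility. After an observation she believes what holds in the best worlds compatible with it, as the AGM postulates require [1, 16]. Finally, she changes the ranking by some policy, commonly one that satisfies the postulates of Darwiche and Pearl [11]. These commitments are mostly defended by intuitions about rational change. Why should an agent who only wants to find the truth accept any of them?

Formal learning theory has shown that she can afford to accept them [17, 19, 4]. In particular, Baltag, Gierasimczuk, and Smets [5] prove that conditioning and lexicographic revision can learn every learnable epistemic space. For observables closed under negation they prove more: lexicographic revision succeeds on *fair* streams, in which finitely many errors occur and each is later corrected. Conditioning and minimal revision do not. Subsequent work describes the priors with which these policies succeed [3] and extends the analysis to groups [13]. All of these results start from a revision policy and examine its reliability.

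In this paper we argue in the opposite direction. We take an arbitrary agent, whose states have no given structure, and ask only that she succeed on fair streams with as little memory as possible. On a finite set of worlds all three commitments follow. So does the choice of policy: the agent revises lexicographically, except that she may need to hear a datum several times before it takes full effect (Theorem 1). This exception is real (Proposition 2). For infinite languages we again obtain plausibility orders, the Darwiche–Pearl conditions, and lexicographic revision up to repetition (Theorem 2). If we count the messages needed to communicate evidence, the exception disappears (Theorem 3).

Earlier characterizations of lexicographic revision [14, 20, 9] and of priority merge [2] are axiomatic, and take orders or the AGM postulates for granted. Liberatore [18] compares the sizes of several representations of a given plausibility order. We ask why an order should be stored in the first place. The idea of relating rationality to a small number of states appears in choice theory [23].

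Our lower bounds are distinguishability arguments in the style of Myhill and Nerode [21]; factorial bounds of a similar kind are known for infinite games [12]. The main work lies in describing the agents that attain the bounds. Learning constrains an agent only on fair streams, and only in the limit. She is therefore like an incompletely specified machine [22], for which the usual uniqueness of minimal automata fails. In the infinite case we also use the locking argument of Blum and Blum [7].

## 1. Notation and basic definitions

### 1.1. Languages and data streams

Let $S$ be a finite or countably infinite set of at least two worlds. A set $p\subseteq S$ *favors $s$ over $t$* if $s\in p$ and $t\notin p$. It *separates* two worlds if it favors one over the other. We write $\bar p$ for $S\setminus p$.

A *language* is a countable Boolean algebra $\mathcal A$ of subsets of $S$, called *propositions*, which separates any two distinct worlds. If $S$ is finite, then $\mathcal A=\mathcal P(S)$. The language is *atomless* if every non-empty proposition splits into two non-empty propositions. In that case every non-empty proposition is infinite. An example is propositional logic with infinitely many letters, interpreted on the valuations that make finitely many letters true.

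A *datum* is a non-empty proposition. *Sequences* of data are finite, *streams* are infinite, and $*$ denotes concatenation.

**Definition 1.** A stream is *fair for $s$* if:

1. any two distinct worlds are separated by one of its data;
2. only finitely many of its entries are false in $s$;
3. each entry $p$ that is false in $s$ is followed later by $\bar p$.

These are the fair streams of [5], taken over all learnable negation-closed spaces $(S,\mathcal O)$ with $\mathcal O\subseteq\mathcal A$. Indeed, such a space is learnable just when $\mathcal O$ separates the worlds. Conversely, a stream as above lists every true member of the set $\mathcal O$ formed by its data and their complements.

### 1.2. Agents

**Definition 2.** An *agent* consists of a set $Q$ of states, an initial state $q_0$, a next state $q\cdot p$ for each state $q$ and datum $p$, and a conjecture $C(q)\subseteq S$ for each state. We write $q\cdot\sigma$ for the state reached from $q$ by the sequence $\sigma$, and we assume that every state is reachable from $q_0$.

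The agent is *reliable* if, on every stream that is fair for a world $s$, her conjectures stabilize on $\{s\}$. She is *idempotent* if always $q\cdot p\cdot p=q\cdot p$.

Every learning method is an agent, since the states may be entire histories. Note that a reliable agent is not told which propositions are observable. We return to this point in Section 6.

### 1.3. Rankings and their revision

A *ranking* is a total preorder on $S$ with finitely many levels, each of them a proposition. We write it as a list $a=(A_1,\dots,A_m)$, with the most plausible level first. We write $s<_a t$ if $s$ precedes $t$, and $s\sim_a t$ if they are tied. The *flat* ranking is $e=(S)$. Lexicographic revision is given by
$$\mathrm{Lex}(a,p)=(A_1\cap p,\dots,A_m\cap p,\;A_1\setminus p,\dots,A_m\setminus p),$$
with empty levels deleted. Let $\mathrm{lex}(\sigma)$ be the result of revising $e$ in this way by the successive data of $\sigma$. Then $s$ precedes $t$ in $\mathrm{lex}(\sigma)$ iff some datum of $\sigma$ separates them and the last such datum favors $s$.

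Fix an enumeration of $S$ as a prior. After $\sigma$, the state of the *lexicographic agent* is the linear order obtained from $\mathrm{lex}(\sigma)$ by breaking ties according to the prior. She conjectures its first world.

**Proposition 1** ([5])**.** *The lexicographic agent is reliable.*

*Proof.* Consider a stream fair for $s$, after all its errors have been corrected. The last datum separating $s$ from a world $t$ cannot be false in $s$, for its complement would separate them later. So $s$ precedes every world from which it has been separated. Eventually these include the finitely many predecessors of $s$ in the prior. ■

The following conditions concern an operation $(a,p)\mapsto a\cdot p$ on rankings.

**(D1)** If $s<_a t$ and $p$ does not favor $t$ over $s$, then $s<_{a\cdot p}t$.

**(D2)** If $s\sim_a t$, then $s<_{a\cdot p}t$ iff $p$ favors $s$ over $t$.

Together they are the semantic form of the four Darwiche–Pearl postulates and the independence postulate of [8, 15]. For operations on linear orders, (D2) is vacuous.

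Suppose that these conditions hold and that $p$ is applied repeatedly, on a finite set of worlds. Pairs not separated by $p$ never change, and other pairs change only to the advantage of their $p$-world. So the process reaches a fixed point, which we denote by $a\cdot p^\infty$. To *apply $p^\infty$* means to apply $p$ finitely often, until this point is reached.

**Definition 3.** An operation is *eventually lexicographic* if, for all $a$ and $p$, the sequence $a,\ a\cdot p,\ a\cdot p\cdot p,\dots$ stabilizes on $\mathrm{Lex}(a,p)$.

## 2. What a reliable agent must remember

We first isolate the comparisons between worlds that the data force on every reliable agent.

**Definition 4.** An occurrence of $p$ in $\sigma$ is *standing* if $\bar p$ does not occur after it. The sequence $\sigma$ is *silent* on $s,t$ if none of its data separates them. It *supports $s$ over $t$* if it is not silent on them and every standing datum that separates them favors $s$.

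**Lemma 1.** *The sequence $\sigma*p$ supports $s$ over $t$ in each of the following cases:*

1. *$\sigma$ supports $s$ over $t$, and $p$ does not favor $t$ over $s$;*
2. *$p$ favors $s$ over $t$, and no datum of $\sigma$ other than $\bar p$ separates them.*

*Proof.* Appending $p$ creates one standing occurrence, that of $p$ itself, and cancels the occurrences of $\bar p$. In either case some datum separates $s$ and $t$, and no standing datum favors $t$ over $s$. ■

For distinct worlds $s,t$, fix a stream $T_{st}=T_{ts}$ that lists exactly the propositions containing both.

**Lemma 2.** *If $\sigma$ supports $s$ over $t$, then $\sigma*T_{st}$ is fair for $s$. Hence, if in addition $\tau$ supports $t$ over $s$, every reliable agent has $q_0\cdot\sigma\ne q_0\cdot\tau$.*

*Proof.* The pair $s,t$ is separated in $\sigma$. Any other pair can be written as $u,v$ with $u\notin\{s,t\}$. Some proposition contains $s,t,v$ and omits $u$, and it occurs in $T_{st}$.

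All entries false in $s$ belong to $\sigma$. Let $p$ be one. If $t\notin p$, then $\bar p$ occurs in $T_{st}$. If $t\in p$, then this occurrence is not standing, so it is corrected within $\sigma$.

For the last claim, a common state would have to lead to both $\{s\}$ and $\{t\}$ on $T_{st}$. ■

To a ranking $a=(A_1,\dots,A_m)$ we associate the sequence of its proper initial segments,
$$\sigma_a=(A_1,\ A_1\cup A_2,\ \dots,\ A_1\cup\dots\cup A_{m-1}).$$
It supports $s$ over $t$ when $s<_a t$, and is silent on them when $s\sim_a t$. Initial segments are always taken to be non-empty.

We will find that optimal agents satisfy the following *unanimity* condition, relative to their initial order $a_0$.

**(U)** If $\sigma$ supports $s$ over $t$, then $s$ precedes $t$ in $a_0\cdot\sigma$.

This condition says nothing about pairs on which the standing data disagree. In particular, it does not say that recent data should prevail. That is what we have to derive.

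## 3. Finite languages

**Lemma 3.** *Let an operation on the linear orders of a finite set $S$ satisfy (D1), and satisfy (U) for some initial order $\pi_0$. Then it is eventually lexicographic.*

*Proof.* Call $(t,s)$ a *neighboring pair* of $\pi$ if $t$ immediately precedes $s$. Call such a pair

- *responsive* if $s$ precedes $t$ in $\pi\cdot p$ for every $p$ that favors $s$ over $t$;
- *exposed* if, for every $x$ that favors $t$ over $s$, we have $\pi=\pi_0\cdot\sigma$ for some $\sigma$ in which no datum other than $x$ separates $s$ and $t$.

Exposed pairs are responsive, by (U) and Lemma 1(2) with $x=\bar p$.

It suffices to show that all neighboring pairs of all orders are responsive. For then $p$ is an initial segment of every order that it fixes, and (D1) gives $\pi\cdot p^\infty=\mathrm{Lex}(\pi,p)$. We use induction on $|S|$, the case of one world being trivial. Let $z$ be the first world of $\pi_0$, and put $M=S\setminus\{z\}$.

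*Step 1. Every neighboring pair $(z,s)$ of an order $\pi$ is exposed.*

Let $\sigma$ be $\sigma_\pi$ without the segment that ends in $z$. By (U), the orders $\pi_0\cdot\sigma$ and $\pi$ agree on all pairs other than $z,s$. The sequence is silent on $z,s$, so $z$ stays ahead of $s$ by (D1). Thus $\pi_0\cdot\sigma=\pi$.

Let $\mu$ consist of $|S|$ copies of $M$. It follows from Step 1 and (D1) that $\mu$ moves $z$ to the last place in any order, and changes nothing else.

*Step 2. If $z$ is last in $\pi$, every neighboring pair of $\pi$ within $M$ is responsive.*

Take such a pair $(t,s)$ and a datum $p$ that favors $s$ over $t$. For each $y\subseteq M$ choose $\hat y\in\{y,\,y\cup\{z\}\}$ so that
$$\widehat{M\setminus y}=S\setminus\hat y\qquad\text{and}\qquad\widehat{p\cap M}=p.$$
This requires one choice for each complementary pair of subsets of $M$. For an order $\rho$ on $M$, let $(\rho,z)$ be $\rho$ followed by $z$. For non-empty $y\subseteq M$, let $\rho\circ y$ be the restriction of $(\rho,z)\cdot\hat y$ to $M$. The operation $\circ$ inherits (D1).

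Let $\rho_0$ be the restriction of $\pi_0$ to $M$. For a sequence $\sigma=(y_1,\dots,y_m)$ on $M$, put
$$\hat\sigma=\mu*\hat y_1*\mu*\dots*\hat y_m*\mu .$$
Then $\pi_0\cdot\hat\sigma=(\rho_0\circ\sigma,\,z)$. If $\sigma$ supports $u$ over $v$, so does $\hat\sigma$, because lifting preserves complements and $M$ does not separate $u$ and $v$. Hence $\circ$ satisfies (U). The induction hypothesis for $\circ$, applied to the datum $p\cap M$, shows that $s$ precedes $t$ in $\pi\cdot p$.

*Step 3. If $z$ is last in $\pi$, every neighboring pair $(t,s)$ of $\pi$ is exposed.*

Let $x$ favor $t$ over $s$. Apply $x$ to $\pi_0$. By (U), $t$ now precedes $s$. No later datum will separate them.

Next move $z$ to the last place. If $s\neq z$, use $\mu$. If $s=z$, repeatedly apply the singleton of the world immediately behind $z$. That world is not $t$, and it overtakes $z$ by Step 1.

Finally, apply $I^\infty$ for each proper initial segment $I$ of $\pi$, except the one that ends in $t$. Since $z\notin I$, the world $z$ stays last. So by Step 2 the worlds of $I$ move to the front. By (D1), no initial segment of $\pi$ disturbs a pair that is already ordered as in $\pi$. Every pair other than $t,s$ is separated by one of the segments used, so the final order is $\pi$.

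*Step 4. Every neighboring pair $(t,s)$ of every order $\pi$ is responsive.*

We use a second induction, on the number $k$ of worlds behind $z$. Step 3 covers $k=0$. Let $\pi=(A,z,B)$, where $A$ and $B$ are lists and $B$ has length $k>0$. By Step 1 we may assume that $t\ne z$. Then $(t,s)$ is also a neighboring pair of $\pi'=(B,A,z)$, where it is exposed by Step 3.

The set $I=A\cup\{z\}$ does not separate $t$ and $s$. Apply it repeatedly to $\pi'$. The orders within $I$ and within $B$ are preserved. So, as long as the current order is not $\pi$, fewer than $k$ worlds are behind $z$, and some world of $B$ immediately precedes a world of $I$. By the induction hypothesis that pair is responsive, and the order is not a fixed point. Hence $\pi'\cdot I^\infty=\pi$, and $(t,s)$ is exposed in $\pi$. ■

We can now state the first main result.

**Theorem 1.** *Let $S$ have $n$ worlds. Every reliable agent has at least $n!$ states, and the lexicographic agent has exactly $n!$. If a reliable agent has exactly $n!$ states, they can be identified with the linear orders on $S$ in such a way that:*

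1. *the conjecture in state $\pi$ is the first world of $\pi$;*
2. *the conjecture in state $\pi\cdot p$ is the first $p$-world of $\pi$;*
3. *the transitions satisfy (D1);*
4. *the transitions are eventually lexicographic.*

*In particular, up to the names of the states and the choice of prior, the lexicographic agent is the only reliable idempotent agent with $n!$ states.*

*Proof.* Two distinct linear orders disagree on some pair. By Lemma 2, the states $q_0\cdot\sigma_\pi$ are therefore distinct. This gives the bound, which the lexicographic agent attains by Proposition 1.

Suppose that there are no other states, and identify $q_0\cdot\sigma_\pi$ with $\pi$. If $\sigma$ leads to $\pi$ and supports $s$ over $t$, then by Lemma 2 the sequence $\sigma_\pi$ does not support $t$ over $s$. So $s$ precedes $t$ in $\pi$. This is (U). Applying it to $\sigma_\pi*p$ and using Lemma 1(1) gives (3). Lemma 3 then gives (4).

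The stream $\sigma_\pi*(S,S,\dots)$ is fair for the first world of $\pi$. By (D1) the agent remains in state $\pi$ after $\sigma_\pi$. This proves (1).

For (2), let $t$ be the first world of $\pi$ and $s$ its first $p$-world. If $s=t$, use (D1). Otherwise write $\pi=(t,D,s,B)$, so that $t$ and all worlds of $D$ lie in $\bar p$. Starting in $q_0$, apply:

- $\{d\}^\infty$ for the worlds $d$ of $D$, from last to first;
- $\{t,s\}^\infty$, and then $\bar p^{\,\infty}$;
- $(S\setminus\{b\})^\infty$ for the worlds $b$ of $B$, from first to last.

By (4) the result is $\pi$, and only $\bar p$ has separated $s$ and $t$. By Lemma 1(2) and (U), $s$ precedes $t$ in $\pi\cdot p$. By (D1), $s$ is still the first $p$-world and $t$ the first $\bar p$-world. So $s$ is first in $\pi\cdot p$. ■

Clauses (1) and (2) are the semantic form of the AGM postulates for consistent inputs [16]. Clause (3) gives the Darwiche–Pearl postulates. The word "eventually" cannot be dropped from (4).

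**Proposition 2.** *On four worlds there is a reliable agent with $24$ states whose transitions are not those of lexicographic revision.*

*Proof.* Take the lexicographic agent with prior $(4,3,2,1)$ and change one transition. For $\pi^*=(1,2,3,4)$, put $\pi^*\cdot\{2,4\}=(2,1,4,3)$.

Every sufficiently long initial part of a stream fair for $s$ supports $s$ over all other worlds. So it is enough to check (U). The new transition differs from the old one only in leaving $1$ ahead of $4$. Thus we only need to consider sequences that support $4$ over $1$. We claim that whenever $1$ precedes $4$, either

(i) a standing datum other than $\{1,3\}$ favors $1$ over $4$, or

(ii) $\{1,3\}$ is standing and the state is not $\pi^*$.

This is vacuous initially. A datum that favors $1$ over $4$ establishes (i) or (ii). A datum that favors $4$ over $1$ leaves $1$ ahead only in the changed transition. There (i) held before, and it still holds. A datum that does not separate $1$ and $4$ preserves their order and (i). It also preserves (ii), since it can lead to $\pi^*$ only if it is $S$. The claim follows, and it gives (U). ■

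## 4. Infinite languages

A reliable agent on infinitely many worlds has infinitely many states, so we measure her memory on finite fragments of the language. Let $\mathcal B\subseteq\mathcal A$ be a finite subalgebra. We call its atoms *cells*. A *$\mathcal B$-sequence* is a sequence of data from $\mathcal B$, and a *$\mathcal B$-state* is a state reached from $q_0$ by such a sequence.

If $\mathcal B$ has $k$ cells, the number of rankings with levels in $\mathcal B$ is the ordered Bell number $b_k$. Its first values are $1,3,13,75$. The next lemma shows that ties must now be remembered, which was not necessary in the finite case.

**Lemma 4.** *Let $\mathcal A$ be atomless, let $X$ be a non-empty proposition, and let $t\notin X$. Suppose that, for every $s\in X$, the sequence $\sigma$ is silent on $s,t$ and the sequence $\tau$ supports $s$ over $t$. Then every reliable agent has $q_0\cdot\sigma\neq q_0\cdot\tau$.*

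*Proof.* Suppose that both sequences lead to $q$. Enumerate the pairs of distinct worlds as $\{u_j,v_j\}$, $j\in\mathbb N$, with $u_j\ne t$. We construct longer and longer sequences $\rho_j$, each extending the previous one. All their data will contain $t$, and $X\cap\bigcap\rho_j$ will be non-empty.

Let $\rho_0$ list the complements of the data of $\sigma$ that are false in $t$. By silence, these complements include $X$.

Given $\rho_j$, the proposition $X\cap\bigcap\rho_j$ is infinite. Choose a world $s\ne u_j$ in it. Append to $\rho_j$ a datum that contains $s,t,v_j$ and omits $u_j$, and call the result $\rho$. By Lemmas 1 and 2, the stream $\tau*\rho*T_{st}$ is fair for $s$. So we can extend $\rho$ by an initial part of $T_{st}$ to a sequence $\rho_{j+1}$ with $C(q\cdot\rho_{j+1})=\{s\}$.

Now $\sigma$, followed by the limit of the $\rho_j$, is fair for $t$. On this stream the agent infinitely often conjectures a world of $X$, which contradicts reliability. ■

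We also need a counterpart of Lemma 3 for the flat initial ranking. There is no distinguished first world here, so we use ties to reduce the number of elements.

**Lemma 5.** *Let an operation on the total preorders of a finite set $K$ satisfy (D1) and (D2), and satisfy (U) for the flat initial ranking $e$. Then it is eventually lexicographic.*

*Proof.* We use induction on $|K|$, the case $|K|=1$ being trivial. Fix two distinct elements. Consider the preorders in which they are tied and the data that do not separate them. By (D2), these form an instance of the lemma with one element fewer. Hence:

(†) $a\cdot p^\infty=\mathrm{Lex}(a,p)$ whenever two distinct elements are tied in $a$ and not separated by $p$.

Call $(a,p)$ a *counterexample* if $a\cdot p=a\ne\mathrm{Lex}(a,p)$. It suffices to show that there is none, so suppose that $(a,p)$ is one. By (D2), $p$ separates no tied pair of $a$. By (†), $a$ is then linear. It has a neighboring pair $(t,s)$ with $s\in p$ and $t\notin p$. Put $x=K\setminus p$. By (U) and Lemma 1(2):

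(‡) $a$ is not reached from $e$ by any sequence in which only $x$ separates $s$ and $t$.

We claim that $p$ separates every neighboring pair of $a$. Suppose that it does not separate the neighboring pair $(u,v)$. Starting from $e$, apply $x$. Then apply $I^\infty$ for each proper initial segment $I$ of $a$ that ends neither in $t$ nor in $u$. Finally apply the segment that ends in $u$. Until this last step $u$ and $v$ are tied, so (†) applies. Each neighboring pair of $a$ is put in the right order at some point, and no subsequent segment separates it. The result is $a$, contrary to (‡). This proves the claim, for every counterexample. We now distinguish three cases.

*Case $|K|=2$.* Then $a=e\cdot x$, contrary to (‡).

*Case $|K|\geq4$.* By the claim, no counterexample involves a singleton or the complement of a singleton. When repeated, these data therefore act lexicographically on every preorder. Starting from $e$, apply $x$. Then apply $\{w\}^\infty$ for the elements $w$ before $t$ in $a$, from last to first. Finally apply $(K\setminus\{w\})^\infty$ for the elements after $s$, from first to last. The result is $a$, contrary to (‡).

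*Case $|K|=3$.* Let $w$ be the third element. By the claim, either $a=(t,s,w)$ and $p=\{s\}$, or $a=(w,t,s)$ and $p=\{w,s\}$. Reversing all preorders and complementing all data other than $K$ preserves the hypotheses and exchanges these two forms. So assume the first, with $x=\{t,w\}$, and put $r=\{t,s\}$.

By (D1) and (D2), the preorder $b=e\cdot\{w\}\cdot\{t\}^\infty$ is either $(w,t,s)$ or $(t,w,s)$. Since $r$ is the complement of $\{w\}$, condition (U) gives $b\cdot r=a$.

Next consider $c=e\cdot x\cdot\{w\}=(w,t,s)$. If $b=c$, then $c\cdot r=a$. Otherwise $b=(t,w,s)$. By (U) and (D1), $t$ is strictly first in $c\cdot r$. So $c\cdot r$ is one of $a$, $(t,\{s,w\})$, and $b$. Each of them is sent to $a$ by $r$. Thus $a$ is reached from $e$ by $(x,\{w\},r)$ or by $(x,\{w\},r,r)$, contrary to (‡). ■

The following consequence will be used twice.

**Lemma 6.** *Let $\mathcal B$ have $k$ cells, and let $\equiv$ be an equivalence relation on $\mathcal B$-sequences. Suppose that whenever $\sigma\equiv\tau$:*

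1. *$\sigma*p\equiv\tau*p$ for every datum $p\in\mathcal B$;*
2. *if $\tau$ supports $s$ over $t$, then $\sigma$ is not silent on them and does not support $t$ over $s$.*

*Then the sequences $\sigma_a$, for the rankings $a$ with levels in $\mathcal B$, lie in $b_k$ different classes. If there are no other classes, the operation defined by $\sigma_a*p\equiv\sigma_{a\cdot p}$ satisfies (D1) and (D2) and is eventually lexicographic.*

*Proof.* Of two distinct rankings, one makes a strict comparison that the other does not make. So the first claim follows from (2).

Suppose that $\sigma\equiv\sigma_a$. By (2), if $\sigma$ supports $s$ over $t$ then $s<_a t$, and if $\sigma$ is silent on them then $s\sim_a t$. Applying these two facts to $\sigma_a*p\equiv\sigma_{a\cdot p}$, and using Lemma 1, we obtain (D1) and (D2). By (1) we have $\sigma\equiv\sigma_{e\cdot\sigma}$ for every $\sigma$, which gives (U). Now apply Lemma 5 to the set of cells. ■

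**Theorem 2.** *Let $\mathcal A$ be atomless. For every subalgebra $\mathcal B$ with $k$ cells, every reliable agent has at least $b_k$ $\mathcal B$-states, and the lexicographic agent has exactly $b_k$.*

*If a reliable agent attains this bound for every $\mathcal B$, her states can be identified with the rankings so that the initial state is flat, and the transitions satisfy (D1) and (D2) and are eventually lexicographic. If she is also idempotent, then $a\cdot p=\mathrm{Lex}(a,p)$ for all $a$ and $p$.*

*Proof.* For $\mathcal B$-sequences put $\sigma\equiv\tau$ iff $q_0\cdot\sigma=q_0\cdot\tau$. Condition (1) of Lemma 6 is clear. Condition (2) follows from Lemma 2 and from Lemma 4, with $X$ the cell of $s$. This gives the bound. The lexicographic agent attains it, since her state is determined by $\mathrm{lex}(\sigma)$.

Any finite set of propositions lies in a finite subalgebra. So, if the bound is always attained, the map $a\mapsto q_0\cdot\sigma_a$ is a bijection from the rankings to $Q$. The remaining claims follow from Lemma 6, applied to a finite subalgebra that contains $p$ and the levels of $a$. ■

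The theorem does not fix the conjectures, since different priors can be used to break ties. On the other hand, its hypothesis about memory holds automatically for a large class of revision policies.

**Definition 5.** A *qualitative policy* is an agent whose states are rankings, whose initial state is flat, and for which the levels of $a\cdot p$ are Boolean combinations of $p$ and the levels of $a$.

Such a policy may reorder, split, and merge levels. It is only forbidden to draw distinctions that neither the old ranking nor the datum draws. No postulate is assumed, and the conjectures are arbitrary.

**Corollary 1.** *Over an atomless language, every reliable qualitative policy satisfies (D1) and (D2) and is eventually lexicographic, after a renaming of its states. If it is idempotent, its transitions are those of lexicographic revision, after that renaming.*

*Proof.* All its $\mathcal B$-states are rankings with levels in $\mathcal B$, so there are at most $b_k$ of them. ■

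Conditioning, the other universal method of [5], plays the same role when there are no errors. Its state after $\sigma$ is the set $\bigcap\sigma$, ordered by a fixed enumeration. Every successful agent has to remember this set.

**Proposition 3.** *Let $\mathcal A$ be atomless, and let an agent succeed on all fair streams without errors. If two sequences with non-empty intersections lead to the same state, their intersections are equal.*

*Proof.* Call the sequences $\sigma$ and $\tau$, and suppose that $t\in\bigcap\sigma\setminus\bigcap\tau$. If some $s$ lies in $\bigcap\tau\setminus\bigcap\sigma$, then $\sigma*T_{st}$ and $\tau*T_{st}$ are error-free and fair for $t$ and $s$ respectively, a contradiction. Otherwise the proof of Lemma 4 applies with $X=\bigcap\tau$, and all the streams it uses are error-free. ■

## 5. Communicating evidence

Suppose that a witness has received a sequence $\sigma$ and wants to report it to a reliable agent, whose current state he does not know. His message should enable her to proceed as if she had received $\sigma$ herself. So it must determine the map $q\mapsto q\cdot\sigma$, which we call the *effect* of $\sigma$. The number of effects is the number of different messages that he needs.

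For the lexicographic agent the message $\mathrm{lex}(\sigma)$ suffices. Consecutive messages combine by *priority merge*: the ranking $\mathrm{lex}(\sigma*\tau)$ is $\mathrm{lex}(\tau)$ with ties broken by $\mathrm{lex}(\sigma)$. This is the composition of propositional upgrades in [5], and the product of ordered partitions in [6]. It turns out to be the only optimal system of messages.

**Theorem 3.** *Let $\mathcal A$ be any language and let $\mathcal B$ be a subalgebra with $k$ cells. For every reliable agent, the $\mathcal B$-sequences have at least $b_k$ different effects. Equality holds iff, for all $\mathcal B$-sequences,*
$$\sigma\text{ and }\tau\text{ have the same effect}\iff\mathrm{lex}(\sigma)=\mathrm{lex}(\tau).$$

*Proof.* Put $\sigma\equiv\tau$ iff the two sequences have the same effect. Condition (1) of Lemma 6 is clear.

For condition (2), let $\sigma\equiv\tau$, where $\tau$ supports $s$ over $t$. By Lemma 2, $\sigma$ does not support $t$ over $s$. Suppose that $\sigma$ is silent on them. Let $p$ be the last datum of $\tau$ that separates $s$ and $t$. It is standing, so it favors $s$. Then $\bar p*\tau$ supports $s$ over $t$, while $\bar p*\sigma$ supports $t$ over $s$. These two sequences lead to the same state, contrary to Lemma 2. So Lemma 6 applies and gives the bound.

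Suppose that equality holds, and consider the operation of Lemma 6. By (D1) and (D2) we have $e\cdot p\cdot p=e\cdot p$. This means that $(p,p)$ and $(p)$ have the same effect on *every* state. Hence $\sigma_a*p*p\equiv\sigma_a*p$, and so
$$a\cdot p=a\cdot p^\infty=\mathrm{Lex}(a,p)$$
for all $a$. Therefore $\sigma\equiv\sigma_{\mathrm{lex}(\sigma)}$ for every $\sigma$, which proves the equivalence. Conversely, the equivalence leaves at most $b_k$ effects. ■

In particular, an agent who attains this bound gives $p*\sigma*\bar p$ and $\sigma*\bar p$ the same effect, for data from $\mathcal B$. In [5] this error-correcting law is used to establish reliability. Here it is a consequence of reliability and economy.

## 6. Varying the assumptions

Throughout this section $S$ has $n$ worlds. First we drop the bound on memory. The lexicographic agent is reliable whichever of her states she starts in. Any agent who shares this property carries out lexicographic revision as part of her transitions.

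**Proposition 4.** *Suppose that an agent is reliable from each of her states. For sequences $\sigma$ that separate all worlds, the assignment $h(q_0\cdot\sigma)=\mathrm{lex}(\sigma)$ is well defined, and $h(q\cdot p)=\mathrm{Lex}(h(q),p)$ on its domain.*

*Proof.* Let $s$ precede $t$ in $\mathrm{lex}(\sigma)$. Write $\sigma=\sigma'*\sigma''$, where $\sigma''$ begins with the last datum that separates them. Then $\sigma''*T_{st}$ is fair for $s$ by Lemma 2. By reliability from $q_0\cdot\sigma'$, the stream $T_{st}$ leads from the state $q_0\cdot\sigma$ to the limit $\{s\}$. So this state determines the order of every pair in $\mathrm{lex}(\sigma)$. The equation follows from the definition of $\mathrm{lex}$. ■

Next, recall that our agents are not told the observables. This matters. An agent designed for a single negation-closed space can select at most $n-1$ observables that separate the worlds and store the latest report on each. She needs at most $2^{n-1}$ states.

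A revision policy, however, is meant to serve all spaces. For positive data, its optimal size is again $n!$, even if there are no errors and the prior may depend on the space, as it does in [5]. Here a stream for $s$ lists exactly the observables true in $s$.

**Proposition 5.** *Fix a set $Q$ of states, with transitions and conjectures. If every learnable space $(S,\mathcal O)$ is identified in the limit from some initial state in $Q$, then $|Q|\ge n!$.*

*Proof.* For a linear order $\pi$, let $\mathcal O_\pi$ consist of its final segments $S=F_1\supset\dots\supset F_n$. This space is learnable by conditioning on $\pi$. If $\pi$ and $\pi'$ first differ in place $j$, they share $F_1,\dots,F_j$. Then $(F_1,\dots,F_j,F_j,\dots)$ is a stream for the $j$-th world of each order, in the respective space. So the two spaces require different initial states. ■

Lexicographic revision on linear orders attains this bound, by the universality theorem of [5].

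Finally, it matters that errors are corrected. Suppose that a report can instead be *withdrawn*, with no implication that it was false. Call a stream of data and withdrawals *admissible for $s$* if it contains finitely many withdrawals, and the reports that are never subsequently withdrawn are true in $s$ and separate all worlds. As in lower bounds for machine unlearning [10], deletions allow us to query the agent's memory.

**Proposition 6.** *An agent who converges to $\{s\}$ on every stream admissible for $s$, for every $s$, has at least $2^{2^{n-1}-1}$ states.*

*Proof.* There are $2^{n-1}-1$ complementary pairs of data. For each way of selecting one datum from every pair, form a sequence that lists the selection. Suppose that one selection contains $p$ and another contains $\bar p$, and choose $s\in p$ and $t\in\bar p$. Continue both sequences by reporting and withdrawing every datum other than $p$ and $\bar p$, and then by $T_{st}$. The first stream is admissible for $s$ and the second for $t$. So the two selections lead to different states. ■

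For $n\ge4$ this number exceeds $b_n$. Hence no pair of revision and contraction operators on total preorders, with a fixed prior, can track the truth on all admissible streams.

## 7. Conclusions and perspectives

We have derived the standard apparatus of belief revision from a learning problem. On finitely many worlds, an agent who copes with corrected errors using the least possible memory stores a plausibility order, satisfies the AGM and Darwiche–Pearl postulates, and revises lexicographically up to repetition. On atomless languages the optimal states are rankings, and the conclusion about lexicographic revision covers every reliable qualitative policy. The appropriate notion of epistemic state depends on the kind of error. Sets of worlds suffice when there are none, orders are optimal when errors are corrected, and orders are too small when reports are merely withdrawn.

Several questions remain. Theorems 1 and 2 describe exactly optimal agents, and we do not know whether nearly optimal agents must be eventually lexicographic on most of their states. We also do not know the optimal size of a policy for fair streams when its prior, but not its transitions, may depend on the observables. Finally, one may ask which kinds of error single out ranking functions or belief bases in the way that corrected errors single out plausibility orders.
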